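\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ours}{Sign-$\sigma^2$-LinUCB}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\be}{\bar{\epsilon}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
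\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\MR}{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Value of a Variance Oracle in Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-aware upper confidence bound (UCB) algorithms weight each observation by a bound on its noise variance. For a reward in $[a,b]$ with mean $h_t$, \citet{bui} use the bound $\sigma_t^2=(b-h_t)(h_t-a)$. They state almost the same regret whether this number comes from an oracle or is estimated, namely $\tO(\sqrt{dT}+d\sqrt{\Lambda})$ with $\Lambda=\sum_t\sigma_t^2$. We determine the best regret that such an oracle allows. If its error is at most $\epsilon$ per round, the arm sets are arbitrary and adaptive, and $d^3\le\Lambda\le T$, then the minimax regret is
\[
\tilde\Theta\Big(\min\big\{d\sqrt\Lambda,\ \sqrt{d\Lambda}+\Lambda\sqrt{d\epsilon}+T\epsilon\sqrt d\big\}\Big).
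\]
An exact oracle therefore saves a factor $\sqrt d$ over $d\sqrt\Lambda$, the best known bound and the optimal one without an oracle. The reason is that $\sigma_t^2$ determines the centered mean up to a sign. Our polynomial-time algorithm recovers these signs with an ellipsoid method driven by the noisy rewards. We also show that the rate $\sqrt{d\Lambda}$ fails at short horizons: even with an exact oracle, the regret can be linear for $\tilde\Omega(d^{5/4})$ rounds.
\end{abstract}

\section{Introduction}
In a contextual bandit, an agent repeatedly sees a set of arms, plays one, and observes a noisy reward for that arm alone. A common design maps each arm to $d$ features with a neural network and runs a linear UCB rule on them \citep{xu}. Over $T$ rounds this rule has regret $\tO(d\sqrt T)$ \citep{oful}. Weighting the observations by their variances replaces $T$ with the total variance \citep{zgs,zhougu}.

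\citet{bui} bring variance weighting to this design. For rewards in a known range $[a,b]$, they bound the variance of an arm with mean $h_t$ by
\begin{equation}\label{eq:bd}
\sigma_t^2=(b-h_t)(h_t-a),
\end{equation}
which is the inequality of \citet{bd}. Their \emph{oracle} algorithm is told $\sigma_t^2$ after each play, and their \emph{practical} algorithm estimates it. The two guarantees differ only by an estimation error $\epsilon$ added to $\sigma_t^2$. The authors list the gap between the two versions as their first limitation.

At first sight there is little room to improve either guarantee. With $\Lambda=\sum_t\sigma_t^2$, regret $\tO(d\sqrt\Lambda+d)$ is possible with no oracle at all \citep{save}. Moreover, $\tilde\Omega(d\sqrt\Lambda)$ is necessary even when a sequence of variance bounds is announced in advance \citep{hegu}. But the bounds announced in that construction do not depend on the means, whereas Eq.~\ref{eq:bd} does. It reveals the distance from $h_t$ to the midpoint of $[a,b]$, and hides only the side on which $h_t$ lies. For binary rewards such as clicks, Eq.~\ref{eq:bd} is the true variance, so every model that reveals the true variance gives away this information.

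It is not obvious that the information helps. In hard instances the means are close to the midpoint, and the missing sign is what separates good arms from bad ones. The sign has to be learned from the noisy rewards, and learning it with the usual confidence ellipsoid gives $d\sqrt T$ again. We show that a different ellipsoid learns the signs $d$ times faster, and we find how accurate the oracle must be for this to work.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Variance information & Regret\\
\midrule
\citet{bui}, last-layer term & Eq.~\ref{eq:bd} with error $\epsilon$ & $\tO(\sqrt{dT}+d\sqrt{\Lambda+\epsilon T})$\\
\citet{zhougu} & any valid bound & $\tO(d\sqrt\Lambda+d)$\\
\citet{save} & none & $\tO(d\sqrt\Lambda+d)$\\
\citet{hegu} & bounds fixed in advance & $\tilde\Omega(d\sqrt\Lambda)$\\
\midrule
This paper & Eq.~\ref{eq:bd}, exact & $\tilde\Theta(\sqrt{d\Lambda})$\\
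This paper & Eq.~\ref{eq:bd} with error $\epsilon$ & $\tilde\Theta(\min\{d\sqrt\Lambda,\sqrt{d\Lambda}+\Lambda\sqrt{d\epsilon}+T\epsilon\sqrt d\})$\\
\bottomrule
\end{tabular}
\caption{Regret for arbitrary arm sets and a reward range of constant length. The last two rows assume $d^3\le\Lambda\le T$.}
\label{tab:main}
\end{table}

Tab.~\ref{tab:main} places our results next to earlier ones. We make three contributions.
\begin{itemize}
\item We give a polynomial-time algorithm, \ours, whose regret with an exact oracle is $\tO(\sqrt{d\Lambda}+\min\{\Lambda,d^2\}+d)$. The bound does not depend on the number of arms, and the features may depend on past rewards.
\item We extend the bound to an oracle with error $\epsilon$ and prove a matching lower bound for every $\epsilon$. For $\Lambda=T\ge d^3$, the minimax regret is $\tilde\Theta(\sqrt{dT\min\{1+\epsilon T,d\}})$. Up to logarithms, the oracle has its full value when $\epsilon\le1/T$ and has none when $\epsilon\ge d/T$. The gap between the best oracle algorithm and the best practical one is a factor $\tilde\Theta(\sqrt d)$.
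\item We construct an example with an exact oracle in which every algorithm has linear regret for $\tilde\Omega(d^{5/4})$ rounds. Hence the additive term in our bound cannot be reduced to $d$.
\end{itemize}

\section{Background}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|\bz\|_{\A}=\sqrt{\bz^\top\A\bz}$. The vector $\bz\otimes\bz$ lists the entries of $\bz\bz^\top$. Logarithms are natural unless a base is shown. The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide logarithmic factors, and $C_1,C_2,C_3$ are positive absolute constants.

\subsection{Problem setting}
We rescale the reward range to $[-1,1]$, which costs at most one extra constant feature. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The environment displays $K$ arms with features $\ph_{t,k}\in\R^d$, $\|\ph_{t,k}\|_2\le1$. The arms have hidden means $h_{t,k}\in[-1,1]$. Features and means may depend on everything that happened earlier.
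\item The agent plays $a_t\in[K]$. We write $\ph_t=\ph_{t,a_t}$ and $h_t=h_{t,a_t}$.
\item The agent receives a \emph{report} $\hat\sigma_t^2$ and a reward $r_t\in[-1,1]$.
\end{enumerate}
Let $\mathcal F_t$ be generated by all earlier rounds and by everything in round $t$ except $r_t$. We require
\begin{equation}\label{eq:model}
\E[r_t\mid\mathcal F_t]=h_t,\qquad |\hat\sigma_t^2-\sigma_t^2|\le\epsilon,\qquad\text{where }\sigma_t^2=1-h_t^2 .
\end{equation}
Thus $\sigma_t^2$ is the quantity in Eq.~\ref{eq:bd}. The error in the report is arbitrary, but it is fixed before the reward noise is drawn. The oracle is \emph{exact} if $\epsilon=0$. We set
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_{k}h_{t,k}-h_t\Big),\qquad \Lambda_T=\sum_{t=1}^T\sigma_t^2 .
\]

\begin{assumption}\label{asm:lin}
There is $\bth^*\in\R^d$ with $\|\bth^*\|_2\le M$, where $M\ge1$, such that $f_{t,k}=\langle\bth^*,\ph_{t,k}\rangle$ satisfies $|f_{t,k}|\le1$ and $|h_{t,k}-f_{t,k}|\le\zeta$ for all $t$ and $k$. We write $f_t=f_{t,a_t}$.
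\end{assumption}

With a deep representation, $\ph_{t,k}$ is the last hidden layer of a network trained on past rewards. The features are then adaptive even if the raw contexts are not. The parameter $\zeta$ is the error of the representation, and $\zeta=0$ is the linear contextual bandit.

\subsection{Variance-weighted linear UCB}\label{sec:known}
Following \citet{zgs}, the algorithm of \citet{bui} fits $\bth^*$ by ridge regression. It gives round $t$ the weight $1/\max\{\hat\sigma_t^2,R^2/d\}$, where $R$ bounds the noise, and then plays optimistically. Apart from a term for the network's approximation error, their Cor.~4.6 and Thm.~4.8 state the bound $\tO\big(R\sqrt{dT}+d\sqrt{\sum_t(\sigma_t^2+\epsilon)}\big)$.

We use one earlier regret bound, Thm.~2.3 of \citet{save}. Consider a linear contextual bandit with bounded parameter, features and noise, and with arbitrary finite arm sets. With high probability, their algorithm SAVE has regret $\tO(d\sqrt V+d)$, where $V$ is the sum of the conditional variances of the observed rewards. SAVE needs no reports. Since $\mathrm{Var}(r_t\mid\mathcal F_t)\le1-h_t^2$, its regret in our setting with $\zeta=0$ is $\tO(d\sqrt{\Lambda_T}+d)$.

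\section{Sign-Decoding Linear Upper Confidence Bound Algorithm}
The algorithm takes $T,M,\epsilon,\zeta$ and a confidence level $\delta\in(0,1)$, and sets
\begin{equation}\label{eq:params}
\iota=8\log(3MT/\delta)\ge8,\qquad \be=\epsilon+2\zeta+1/T,\qquad \tau=2\sqrt{\be}\,(d\iota)^{1/4}.
\end{equation}
It converts each report into $q_t=1-\hat\sigma_t^2$ and $c_t=\sqrt{\max\{q_t-\be,0\}}$. Since $|h_t^2-f_t^2|\le2\zeta$,
\begin{equation}\label{eq:mag}
|q_t-f_t^2|\le\be,\qquad c_t\le|f_t|\le1,\qquad f_t^2-c_t^2\le2\be .
\end{equation}
So $f_t$ is close to one of the two known numbers $\pm c_t$.

\subsection{Decoding the signs}\label{sec:decoder}
Put $\bv=(\bth^*,1)$ and $\bu_t^\pm=(\pm\ph_t,c_t)$, so that $\langle\bv,\bu_t^\pm\rangle=c_t\pm f_t$. The decoder keeps a $(d+1)\times(d+1)$ matrix $\Q_t$, starting from $\Q_0=\I/(4M^2)$, and aims to preserve $\bv^\top\Q_t\bv<1$. In round $t$ it computes the widths $\rho_t^\pm=\|\bu_t^\pm\|_{\Q_{t-1}^{-1}}$ and applies the first of the following rules that fits.
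\begin{enumerate}
\item If $c_t<\tau$, it abstains.
\item If $\rho_t^-<c_t$, it announces $s_t=+1$. Otherwise, if $\rho_t^+<c_t$, it announces $s_t=-1$.
\item In the remaining case we call $t$ a \emph{test round}. The decoder abstains and sets
\begin{equation}\label{eq:update}
\Q_t=\Q_{t-1}+\frac{c_t}{\iota}\left[\Big(\frac{c_t}2-r_t\Big)\frac{\bu_t^+\bu_t^{+\top}}{(\rho_t^+)^2}+\Big(\frac{c_t}2+r_t\Big)\frac{\bu_t^-\bu_t^{-\top}}{(\rho_t^-)^2}\right].
\end{equation}
\end{enumerate}
Outside test rounds, $\Q_t=\Q_{t-1}$.

To see the idea, suppose that $h_t=f_t=c_t$. Then $\bv$ is orthogonal to $\bu_t^-$, so the second term of Eq.~\ref{eq:update} does not affect $\bv^\top\Q_t\bv$. The coefficient of the first term has negative mean. Hence $\bv^\top\Q_t\bv$ drifts down, and by symmetry it also does so when $h_t=f_t=-c_t$. On the other hand, the reward cancels from the first-order change in $\log\det\Q_t$. The ellipsoid therefore loses volume in every test round, although the decoder does not know which sign is correct.

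\subsection{From signs to upper confidence bounds}\label{sec:reg}
We use two copies of a standard regressor for labels with error at most $\be$. A copy with dimension $D$ and norm bound $S$ starts from $\A=(\be/S)^2\I$ and $\mathbf b=\mathbf 0$. When offered a pair $(\bz,y)$, it \emph{stores} the pair if $\|\bz\|_{\A^{-1}}>1$, by adding $\bz\bz^\top$ to $\A$ and $y\bz$ to $\mathbf b$. Otherwise it discards the pair. Its upper confidence bound is
\begin{equation}\label{eq:ucb}
U(\bz)=\bz^\top\A^{-1}\mathbf b+\be\sqrt{D\iota}\,\|\bz\|_{\A^{-1}} .
\end{equation}
The \emph{linear} copy $U_1$ has $(D,S)=(d,M)$ and learns $\bth^*$ from the rounds with an announced sign. The \emph{quadratic} copy $U_2$ has $(D,S)=(d^2,M^2)$ and learns $\bth^*\otimes\bth^*$ from all reports. Alg.~\ref{alg} combines them, using $\mathcal O(Kd^4)$ arithmetic operations per round.

\begin{algorithm}[t]
\caption{\ours}\label{alg}
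\begin{algorithmic}[1]
\State \textbf{Input:} $T,M,\epsilon,\zeta,\delta$. Set the parameters by Eq.~\ref{eq:params} and initialize $\Q_0$, $U_1$, $U_2$.
\For{$t=1,\dots,T$}
\State Compute $p_{t,k}=\min\big\{U_1(\ph_{t,k}),\sqrt{U_2(\ph_{t,k}\otimes\ph_{t,k})}\big\}$ for each $k\in[K]$
\State Play $a_t\in\arg\max_kp_{t,k}$, receive $\hat\sigma_t^2$ and $r_t$, and compute $q_t$ and $c_t$
\State Offer $(\ph_t\otimes\ph_t,\ q_t)$ to the quadratic regressor
\State Run the decoder of Sec.~\ref{sec:decoder}
\If{it announces a sign $s_t$}
\State Offer $(c_t\ph_t,\ s_tc_t^2)$ to the linear regressor
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[The roles of reports and rewards]
In variance-weighted UCB, the rewards are the regression labels and the reports are weights. In Alg.~\ref{alg} the labels come from the reports, and the rewards enter only through Eq.~\ref{eq:update}.
\end{remark}

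\section{Theoretical analysis}
The main step is the following guarantee for the decoder. It holds however the arms are chosen.

\begin{theorem}\label{thm:decoder}
Suppose Eq.~\ref{eq:model} and Asm.~\ref{asm:lin} hold, and let $\mathcal T$ be the set of test rounds.
\begin{enumerate}
\item[(i)] Every $\Q_t$ is positive definite, and $\sum_{t\in\mathcal T}c_t^2\le d\iota^2$.
\item[(ii)] With probability at least $1-\delta$, every announced sign $s_t$ is the sign of $f_t$.
\end{enumerate}
\end{theorem}

Apd.~\ref{apd:decoder} contains the proof. For comparison, the ridge confidence ellipsoid of \citet{oful} has radius $\tO(\sqrt d)$. If signs are read from that ellipsoid, the elliptical potential lemma bounds the sum in (i) by $\tO(d^2)$. Saving a factor $d$ in this sum saves a factor $\sqrt d$ in the regret.

\begin{theorem}\label{thm:upper}
Suppose Eq.~\ref{eq:model} and Asm.~\ref{asm:lin} hold, and put $\epsilon'=\epsilon+2\zeta$. With probability at least $1-\delta$, Alg.~\ref{alg} satisfies
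\[
\Reg(T)\le C_1\iota\Big(\sqrt{d\Lambda_T}+\Lambda_T\sqrt{d\epsilon'}+T\epsilon'\sqrt d+\min\{\Lambda_T,d^2\}+d\iota\Big).
\]
In particular, if $\epsilon'\le1/T$, the regret is $\tO\big(\sqrt{d\Lambda_T}+\min\{\Lambda_T,d^2\}+d\big)$.
\end{theorem}

We prove this in Apd.~\ref{apd:upper}. The algorithm does not need to know $\Lambda_T$.

\begin{remark}[Comparison with earlier bounds]
Let $\epsilon'\le1/T$. Since $\min\{\Lambda_T,d^2\}\le d\sqrt{\Lambda_T}$, our bound is always $\tO(d\sqrt{\Lambda_T}+d)$. For $\Lambda_T\ge d^3$ it is $\tO(\sqrt{d\Lambda_T})$. In that range the term $d\sqrt{\Lambda_T}$ of \citet{bui} disappears, and their other term $\sqrt{dT}$ improves to $\sqrt{d\Lambda_T}$.
\end{remark}

We next show that each of the first three terms in Thm.~\ref{thm:upper} is necessary until it reaches $d\sqrt{\Lambda_T}$.

\begin{definition}
Consider all environments, with any finite $K$, that satisfy Eq.~\ref{eq:model}, satisfy Asm.~\ref{asm:lin} with $M=2$ and $\zeta=0$, and have $\Lambda_T\le\Lambda$ almost surely under every algorithm. Let $\MR(d,T,\Lambda,\epsilon)$ be the infimum over algorithms of the supremum of $\E[\Reg(T)]$ over these environments.
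\end{definition}

\begin{theorem}\label{thm:lower}
For $d\ge301$, $d^2\le\Lambda\le T$ and $\epsilon\in[0,1]$,
\[
\MR(d,T,\Lambda,\epsilon)\ge C_2\min\left\{d\sqrt\Lambda,\ \sqrt{d\Lambda}+\frac{\Lambda\sqrt{d\epsilon}+T\epsilon\sqrt d}{\sqrt{\log T}}\right\}.
\]
The hard environments have rewards in $\{-1,1\}$ and $K\le2^d$. Their arm sets depend on $\bth^*$ only through the history that the agent has seen.
\end{theorem}

The proof, in Apd.~\ref{apd:lower}, starts from a hypercube of arms. In each round the environment withdraws the arms that would be informative under the current posterior. At least half of the cube survives. By concentration of measure, the surviving half still contains an arm far better than the one the agent is likely to play.

Now take $\delta=1/T$ and run whichever of Alg.~\ref{alg} and SAVE has the smaller bound. Since $d^2\le\sqrt{d\Lambda}$ when $\Lambda\ge d^3$, Thms.~\ref{thm:upper} and~\ref{thm:lower} give our main result.

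\begin{corollary}\label{cor:main}
For $d\ge301$, $d^3\le\Lambda\le T$ and $\epsilon\in[0,1]$,
\[
\MR(d,T,\Lambda,\epsilon)=\tilde\Theta\Big(\min\big\{d\sqrt\Lambda,\ \sqrt{d\Lambda}+\Lambda\sqrt{d\epsilon}+T\epsilon\sqrt d\big\}\Big).
\]
In particular, $\MR(d,T,T,\epsilon)=\tilde\Theta\big(\sqrt{dT\min\{1+\epsilon T,\,d\}}\big)$.
\end{corollary}

\begin{remark}[Oracle and practical algorithms]
An algorithm that estimates $\sigma_t^2$ from its own observations ignores the reports. Thm.~\ref{thm:lower} with $\epsilon=1$ then recovers the familiar lower bound $\Omega(d\sqrt\Lambda)$. So for $\Lambda\ge d^3$ the best oracle algorithm beats the best practical one by a factor $\tilde\Theta(\sqrt d)$. The accuracy of order $T^{-2}$ stated for the estimate in Thm.~4.8 of \citet{bui} is not available over our class. Already in round one, $\sigma_1^2$ can be $0$ or $1$ for the same features.
\end{remark}

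Our last result shows that Cor.~\ref{cor:main} needs some lower limit on $\Lambda$ beyond $\Lambda\ge d$.

\begin{theorem}\label{thm:short}
For all sufficiently large $d$ and all $T\le C_3d^{5/4}/\log d$, we have $\MR(d,T,T,0)\ge T/16$. Hence no algorithm with an exact oracle has regret $\tO(\sqrt{d\Lambda_T}+d^{\,\gamma})$ for a fixed $\gamma<5/4$.
\end{theorem}

The proof is in Apd.~\ref{apd:short}.

\begin{remark}[Reports in advance]
This extra cost arises because the report comes after the choice. Suppose instead that reports $\hat\sigma^2_{t,k}$ for all arms are displayed with the features. Then we can replace $U_2(\ph_{t,k}\otimes\ph_{t,k})$ by $1-\hat\sigma_{t,k}^2+\be$, which lies in $[f_{t,k}^2,f_{t,k}^2+2\be]$. The proof of Thm.~\ref{thm:upper} then gives the same bound without the term $\min\{\Lambda_T,d^2\}$.
\end{remark}

\section{Related work}
\textbf{Variance-aware linear bandits.} \citet{kk}, \citet{zgs} and \citet{zhougu} use known noise levels as regression weights, and \citet{save} remove the need to know them. \citet{jia} and \citet{hegu} prove variance-dependent lower bounds. \citet{zhao26} go below total-variance rates for simple regret on a fixed arm set, by exploiting rounds with little noise. Our gain appears even when all variances are of constant order. The closest observation we know is a remark of \citet{hegu}: an adversary who cooperates with the agent could write the coordinates of $\bth^*$ into the announced variances. In our setting the report is a fixed two-to-one function of the mean, and the environment works against the agent.

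\textbf{Dependence on the dimension.} Without an oracle, $d\sqrt T$ is optimal for large arm sets \citep{dani}. Regret $\sqrt{dT}$ is possible up to logarithms in $K$ and $T$ if the features are fixed in advance \citep{chu}. For adaptive features and Gaussian noise, \citet{jin} shows that the rate is $K^{1/4}\sqrt{dT}$ when $K\le d$, and that it rises to $d\sqrt T$ for exponentially large $K$. Our upper bound allows adaptive features and has no dependence on $K$. Jin's lower bound also builds arm sets from the agent's posterior, by planting a hidden good arm. Ours removes informative arms from a fixed product set.

\textbf{Techniques.} Eq.~\ref{eq:update} combines the space dilation of \citet{shor} with testing by betting \citep{wsr}. We were led to the log-determinant potential by the evolution of the covariance in stochastic localization \citep{eldan}. The decoder either answers correctly or abstains, as in the model of \citet{kwik}. Regressing on $\ph\otimes\ph$ is the lifting used in phase retrieval \citep{phaselift}. Bandit phase retrieval \citep{lh} is a different problem, in which the noisy square is itself the reward. The regressor of Sec.~\ref{sec:reg} is not new: see \citet{lsw} for the $\sqrt D$ amplification of label errors, and \citet{zhang} for storing only uncertain samples. We have not seen the update in Eq.~\ref{eq:update} or Thm.~\ref{thm:decoder} elsewhere.

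\section{Conclusion}
An oracle for the variance bound $(b-h_t)(h_t-a)$ lowers the minimax regret from $d\sqrt\Lambda$ to $\sqrt{d\Lambda}$ when $\Lambda\ge d^3$. Cor.~\ref{cor:main} gives the rate at every accuracy in between, up to logarithms. The oracle guarantee of \citet{bui} for this variance bound can thus be improved by a factor $\sqrt d$ and no further. No algorithm that estimates the bound from its own data can share in this improvement.

\appendix
\section*{Supplementary Material}
\textbf{Limitations.}
\begin{enumerate}
\item \textbf{The form of the oracle.} Our upper bound needs reports close to Eq.~\ref{eq:bd} and a known bound on their error. The oracle theorem of \citet{bui} also covers arbitrary valid variance bounds, for which $d\sqrt\Lambda$ cannot be improved. If the rewards are not concentrated on the endpoints of their range, the true total variance can be much smaller than $\Lambda$, and SAVE can then be better than Alg.~\ref{alg}.
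\item \textbf{The representation.} We analyze the last layer only. We make no claim about how small network training makes $\zeta$, and we report no experiments.
\item \textbf{The arm sets.} The lower bound $\sqrt{d\Lambda}$ uses two arms fixed in advance. The other lower bounds use superpolynomially many arms and arm sets that depend on the history.
\end{enumerate}
\textbf{Future work.} With an exact oracle, the smallest $\gamma$ for which regret $\tO(\sqrt{d\Lambda_T}+d^{\,\gamma})$ is possible lies in $[5/4,2]$. We have not determined it. The dependence on $\epsilon$ for small or fixed arm sets also remains open.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:decoder}}\label{apd:decoder}
\begin{proof}
Within a test round $t$ we drop the index from $c,r,f,h,\bu^\pm,\rho^\pm$. In such a round, $\tau\le c\le1$ and $\rho^\pm\ge c$. We also have
\begin{equation}\label{eq:coef}
|c/2-r|+|c/2+r|=2\max\{c/2,|r|\}\le2 .
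\end{equation}

\emph{Part (i).} Suppose $\Q_{t-1}$ is positive definite and $t\in\mathcal T$. The vectors $\mathbf e^\pm=\Q_{t-1}^{-1/2}\bu^\pm/\rho^\pm$ have unit length, and $\Q_t=\Q_{t-1}^{1/2}(\I+\mathbf B)\Q_{t-1}^{1/2}$ with
\[
\mathbf B=\frac c\iota\Big[\Big(\frac c2-r\Big)\mathbf e^+\mathbf e^{+\top}+\Big(\frac c2+r\Big)\mathbf e^-\mathbf e^{-\top}\Big].
\]
We have $\tr\mathbf B=c^2/\iota$, and Eq.~\ref{eq:coef} gives $\|\mathbf B\|_F\le2c/\iota\le1/4$. So $\Q_t$ is positive definite. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\mathbf B$. Since $\iota\ge8$,
\begin{equation}\label{eq:gain}
\log\frac{\det\Q_t}{\det\Q_{t-1}}\ge\tr\mathbf B-\|\mathbf B\|_F^2\ge\frac{c^2}\iota-\frac{4c^2}{\iota^2}\ge\frac{c^2}{2\iota}.
\end{equation}

Next we bound the determinant from above. Using $\|\bu^\pm\|_2^2\le2$, $\rho^\pm\ge c\ge\tau\ge T^{-1/2}$ and Eq.~\ref{eq:coef},
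\[
\tr\Q_t-\tr\Q_{t-1}\le\frac c\iota\cdot2\cdot\frac2{c^2}\le\frac1{2\tau}\le T .
\]
The matrix $\Q_0$ is a multiple of the identity with trace at least $1/(2M^2)$. By the inequality of arithmetic and geometric means,
\[
\log\frac{\det\Q_T}{\det\Q_0}\le(d+1)\log\frac{\tr\Q_T}{\tr\Q_0}\le(d+1)\log(1+2M^2T^2)\le4d\log(3MT)\le\frac{d\iota}2 .
\]
Summing Eq.~\ref{eq:gain} over $\mathcal T$ proves (i).

\emph{Part (ii).} Let $Z_t=\bv^\top\Q_t\bv$. Then $Z_0\le(M^2+1)/(4M^2)\le1/2$. By the Cauchy--Schwarz inequality, in every round
\begin{equation}\label{eq:cs}
|c_t\pm f_t|=|\langle\bv,\bu_t^\pm\rangle|\le\rho_t^\pm\sqrt{Z_{t-1}} .
\end{equation}
Suppose $Z_{t-1}<1$. Then $\rho_t^-<c_t$ implies $|c_t-f_t|<c_t$, so $f_t>0$. Likewise $\rho_t^+<c_t$ implies $f_t<0$. It therefore suffices to show that, with probability at least $1-\delta$, we have $Z_t<1$ for all $t$.

Consider a test round with $Z_{t-1}<1$, and set $Y^\pm=(c\pm f)^2/(\rho^\pm)^2$. These numbers, $c$, and the event $\{t\in\mathcal T\}$ are $\mathcal F_t$-measurable. By Eq.~\ref{eq:cs}, $Y^\pm\in[0,1]$. Eq.~\ref{eq:update} gives
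\[
\frac\iota2(Z_t-Z_{t-1})=\frac{c^2}4(Y^++Y^-)-\frac c2(Y^+-Y^-)\,r .
\]
Hoeffding's lemma gives $\log\E[e^{xr}\mid\mathcal F_t]\le xh+x^2/2$ for all real $x$. Since $(Y^+-Y^-)^2\le Y^++Y^-$,
\begin{equation}\label{eq:mgf}
\log\E\Big[e^{\iota(Z_t-Z_{t-1})/2}\,\Big|\,\mathcal F_t\Big]\le Y^+\Big(\frac{3c^2}8-\frac{ch}2\Big)+Y^-\Big(\frac{3c^2}8+\frac{ch}2\Big).
\end{equation}

By Eq.~\ref{eq:mag}, either $f\ge c$ or $f\le-c$. The two cases are symmetric, so assume $f\ge c$. We have $\zeta\le\be/2\le\tau^2/8\le c/8$, and hence $3c/4\le h\le f+c$. So the first bracket in Eq.~\ref{eq:mgf} is at most $0$, and the second is at most $ch\le c(f+c)$. Also $Y^-\le(f-c)^2/c^2$, because $\rho^-\ge c$. Using Eq.~\ref{eq:mag} again, the right side of Eq.~\ref{eq:mgf} is at most
\[
\frac{(f+c)(f-c)^2}{c}=\frac{(f^2-c^2)^2}{c(f+c)}\le\frac{2\be^2}{c^2}.
\]

It follows that
\[
W_t=\exp\Big(\frac{\iota Z_t}2-\sum_{i\in\mathcal T,\ i\le t}\frac{2\be^2}{c_i^2}\Big),
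\]
stopped at the first $t$ with $Z_t\ge1$, is a nonnegative supermartingale with $W_0\le e^{\iota/4}$. By part (i) and $\tau^4=16\be^2d\iota$,
\[
\sum_{i\in\mathcal T}\frac{2\be^2}{c_i^2}\le\frac{2\be^2}{\tau^4}\sum_{i\in\mathcal T}c_i^2\le\frac\iota8 .
\]
So $Z_t\ge1$ forces $W_t\ge e^{3\iota/8}$. By Markov's inequality for the stopped process, this happens for some $t\le T$ with probability at most $e^{-\iota/8}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apd:upper}
We first record the deterministic guarantee of the regressor.

\begin{lemma}[Regression with bounded errors]\label{lem:reg}
Let $\bm\psi\in\R^D$ satisfy $\|\bm\psi\|_2\le S\le M^2$. Suppose the regressor of Sec.~\ref{sec:reg} is offered at most $T$ pairs, each with $\|\bz\|_2\le1$ and $|y-\langle\bm\psi,\bz\rangle|\le\be$. Then it stores at most $D\iota-1$ pairs. Moreover, at all times and for all $\bz\in\R^D$,
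\[
0\le U(\bz)-\langle\bm\psi,\bz\rangle\le2\be\sqrt{D\iota}\,\|\bz\|_{\A^{-1}} .
\]
\end{lemma}
\begin{proof}
Suppose $n$ pairs have been stored. Storing a pair multiplies $\det\A$ by $1+\|\bz\|^2_{\A^{-1}}>2$. Every eigenvalue of $\A$ is at most $(\be/S)^2+T$, and $\be\ge1/T$. Hence $2^n\le(1+T^3M^4)^D$, which gives $n\le D(1+6\log(MT))\le D\iota-1$.

Let $\mathbf G$ be the matrix whose rows are the stored vectors $\bz_i^\top$, followed by the rows of $(\be/S)\I$. Let $\mathbf g$ list the errors $y_i-\langle\bm\psi,\bz_i\rangle$, followed by the entries of $-(\be/S)\bm\psi$. Then $\A=\mathbf G^\top\mathbf G$ and $\A^{-1}\mathbf b-\bm\psi=\A^{-1}\mathbf G^\top\mathbf g$. Since $\mathbf G\A^{-1}\mathbf G^\top$ is an orthogonal projection,
\[
\|\A^{-1}\mathbf b-\bm\psi\|_{\A}\le\|\mathbf g\|_2\le\be\sqrt{n+1}\le\be\sqrt{D\iota}.
\]
The Cauchy--Schwarz inequality and Eq.~\ref{eq:ucb} finish the proof.
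\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove the bound with $\be=\epsilon'+1/T$ in place of $\epsilon'$. Indeed, $\Lambda_T\le T$, so the extra terms are $\Lambda_T\sqrt{d/T}\le\sqrt{d\Lambda_T}$ and $\sqrt d$. The same observation gives the last sentence of the theorem.

If $\tau>1/2$, then $\be\sqrt{d\iota}>1/16$, and the bound follows from $\Reg(T)\le2T$. So assume $\tau\le1/2$, which implies $\be\le1/16$. We work on the event of Thm.~\ref{thm:decoder}(ii).

\emph{Optimism.} By Eq.~\ref{eq:mag}, the quadratic regressor meets the conditions of Lemma~\ref{lem:reg} with $\bm\psi=\bth^*\otimes\bth^*$. In particular, the square root in Alg.~\ref{alg} is always defined. The linear regressor meets them with $\bm\psi=\bth^*$, because a correct sign gives
\[
|s_tc_t^2-c_tf_t|=c_t(|f_t|-c_t)=\frac{c_t(f_t^2-c_t^2)}{|f_t|+c_t}\le\be .
\]
Hence $p_{t,k}\ge f_{t,k}$ for all $t$ and $k$. Writing $G_t=\max_kf_{t,k}-f_t$, we obtain
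\[
\Reg(T)\le2\zeta T+\sum_{t=1}^TG_t,\qquad G_t\le\min\{2,\ p_{t,a_t}-f_t\}.
\]

Call round $t$ \emph{central} if $c_t<1/2$. In a central round, $h_t^2\le q_t+\epsilon\le c_t^2+2\be\le1/2$, so $\sigma_t^2\ge1/2$. There are therefore at most $2\Lambda_T$ central rounds. We split the rounds into three groups.

\emph{Rounds with an announced sign.} The linear regressor stores at most $d\iota$ of them. In the others, $\|c_t\ph_t\|_{\A^{-1}}\le1$, so Lemma~\ref{lem:reg} gives
\[
G_t\le U_1(\ph_t)-f_t\le\frac{2\be\sqrt{d\iota}}{c_t}=\frac{\tau^2}{2c_t}.
\]
This is at most $\tau/2$ in a central round, since $c_t\ge\tau$. In any other round it is at most $\tau^2$. The group contributes at most $2d\iota+\Lambda_T\tau+T\tau^2$.

\emph{Non-central rounds with no sign.} Here $c_t\ge1/2\ge\tau$, so these are test rounds. By Thm.~\ref{thm:decoder}(i) there are at most $4d\iota^2$ of them. They contribute at most $8d\iota^2$.

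\emph{Central rounds with no sign.} The quadratic regressor stores at most $\min\{2\Lambda_T,d^2\iota\}$ of them. In the others, $U_2(\ph_t\otimes\ph_t)\le f_t^2+2\be d\sqrt\iota$. Since $|f_t|\le c_t+\sqrt{2\be}$,
\[
G_t\le2|f_t|+\sqrt{2d\be}\,\iota^{1/4}\le2c_t+5\sqrt{d\be}\,\iota^{1/4}.
\]
Each round in this group either has $c_t<\tau$ or is a test round. By the Cauchy--Schwarz inequality and Thm.~\ref{thm:decoder}(i), the sum of $c_t$ over the group is at most $2\Lambda_T\tau+\iota\sqrt{2d\Lambda_T}$. So the group contributes at most
\[
2\min\{2\Lambda_T,d^2\iota\}+4\Lambda_T\tau+2\iota\sqrt{2d\Lambda_T}+10\Lambda_T\sqrt{d\be}\,\iota^{1/4}.
\]

Add the three contributions, and use $\tau\le2\sqrt{d\be}\,\iota^{1/4}$, $\tau^2=4\be\sqrt{d\iota}$ and $2\zeta\le\be$. This gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apd:lower}
We use three standard facts.
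\begin{enumerate}
\item[(F1)] Let $F$ be a function of $n$ independent variables that changes by at most $1$ when one variable changes. For $x\ge0$, each of $\Prob(F\ge\E F+x)$ and $\Prob(F\le\E F-x)$ is at most $e^{-2x^2/n}$ \citep{mcd}.
\item[(F2)] The KL divergence of the law on $\{-1,1\}$ with mean $g$ from the law with mean $\mu$ is at most $(g-\mu)^2/(1-\mu^2)$, which is their $\chi^2$ divergence.
\item[(F3)] Let $\omega$ be uniform on a finite set, and let $B(H)$ be a subset determined by a random variable $H$. If $B(H)$ always has density at most $p_0<1$, then $\Prob(\omega\in B(H))\le(I(\omega;H)+\log2)/\log(1/p_0)$. This form of Fano's inequality follows by applying data processing to the event $\{\omega\in B(H)\}$.
\end{enumerate}
The next construction serves for both Thm.~\ref{thm:lower} and Thm.~\ref{thm:short}.

\begin{lemma}[Withdrawing informative arms]\label{lem:filter}
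Let $n\ge150$ and $m\ge2$ be integers with $nm+1\le d$. Let $\mu\in(-1,1)$ and $0<\Delta\le1/n$ be such that $g(j)=\mu+\Delta(j-n/m)$ lies in $[-1,1]$ for $j=0,\dots,n$. Let $\nu(0),\dots,\nu(n)$ satisfy $|\nu(j)-(1-g(j)^2)|\le\epsilon$. For $N\sim\mathrm{Binomial}(n,1/m)$, suppose that $\Prob(\nu(N)\ne\nu_0)\le\eta$ for some $\nu_0$ and some $\eta\in(0,1/2]$. Define
\[
\kappa=\eta\log\frac{8(n+1)}\eta+\frac{n\Delta^2}{m(1-\mu^2)},
\]
and let $T_0\le T$ be an integer with $T_0\kappa\le n/256$.

Then there is a finite family of environments that satisfy Eq.~\ref{eq:model} and Asm.~\ref{asm:lin} with $M=2$, $\zeta=0$ and $K=m^n$, and that have the following properties.
\begin{enumerate}
\item[(a)] In the first $T_0$ rounds every mean is one of the values $g(j)$. In later rounds $\sigma_t^2=0$.
\item[(b)] Every algorithm has expected regret at least $T_0n\Delta/16$ on some member of the family.
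\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Arms and parameters.} Let $\Omega=[m]^n$. For $\alpha\in\Omega$, let $\mathbf e_\alpha\in\{0,1\}^{nm}$ concatenate the indicator vectors of its $n$ coordinates. Then $N(\alpha,\omega)=\langle\mathbf e_\alpha,\mathbf e_\omega\rangle$ counts the coordinates on which $\alpha$ and $\omega$ agree. Padding with zeros to dimension $d$, set
\[
\bth_\omega=\sqrt2\,\big(1,\ \Delta\sqrt n\,\mathbf e_\omega\big),\qquad \ph_\alpha=\tfrac1{\sqrt2}\big(g(0),\ \mathbf e_\alpha/\sqrt n\big).
\]
Then $\|\bth_\omega\|_2\le2$, $\|\ph_\alpha\|_2\le1$ and $\langle\bth_\omega,\ph_\alpha\rangle=g(N(\alpha,\omega))$.

In environment $\omega$, an arm $\alpha$ with $N(\alpha,\omega)=j$ returns the report $\nu(j)$ and a reward in $\{-1,1\}$ with mean $g(j)$. Let $P_j$ be the law of this pair. After round $T_0$, every arm has features $(-1/\sqrt2,\mathbf 0)$, reward $-1$ and report $0$. This gives (a).

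\emph{A reference law.} Define $P_*$ as follows. The reward has mean $\mu$ and is independent of the report. The report gives mass $\eta/(n+1)$ to each value of $\nu$ other than $\nu_0$, and the remaining mass, at least $1-\eta$, to $\nu_0$. By (F2) and $-\log(1-\eta)\le2\eta$,
\[
\KL(P_j\|P_*)\le2\eta+\mathbf 1\{\nu(j)\ne\nu_0\}\log\frac{n+1}\eta+\frac{\Delta^2(j-n/m)^2}{1-\mu^2}.
\]
Since $\mathrm{Var}(N)\le n/m$ and $e^2<8$, we get $\E\,\KL(P_N\|P_*)\le\kappa$.

\emph{Arm sets.} Let $H_{t-1}$ list the arms $\alpha_i$ played and the pairs $o_i$ observed before round $t\le T_0$. Define a distribution on $\Omega$ by $\pi_t(\omega)\propto\prod_{i<t}P_{N(\alpha_i,\omega)}(o_i)$. In round $t$, every environment displays
\[
\mathcal X_t=\Big\{\alpha\in\Omega:\ \sum_{\omega}\pi_t(\omega)\KL\big(P_{N(\alpha,\omega)}\|P_*\big)\le2\kappa\Big\},
\]
repeating one arm if necessary to reach $K=m^n$. For fixed $\omega$ and uniform $\alpha$, the count $N(\alpha,\omega)$ has the law of $N$. So the sum above has average at most $\kappa$ over $\alpha\in\Omega$. Markov's inequality gives $|\mathcal X_t|\ge|\Omega|/2$.

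\emph{Information.} The environments do not depend on the algorithm, so we may fix its random seed. Draw $\omega$ uniformly from $\Omega$. Both $\mathcal X_t$ and $\alpha_t$ are functions of $H_{t-1}$, so $\pi_t$ is the posterior law of $\omega$. Mutual information is at most the average divergence from any fixed law, and $\alpha_t\in\mathcal X_t$. Hence $I(\omega;o_t\mid H_{t-1})\le2\kappa$. By the chain rule,
\begin{equation}\label{eq:info}
I(\omega;H_{t-1})\le2\kappa T_0\le n/128\qquad\text{for }t\le T_0 .
\end{equation}

\emph{A good arm survives.} Fix $H_{t-1}$, let $\omega'$ be uniform on $\Omega$, and put $F(\omega')=\max_{\alpha\in\mathcal X_t}N(\alpha,\omega')$. Changing one coordinate of $\omega'$ changes $F$ by at most $1$. Since $F=n$ on $\mathcal X_t$, (F1) gives $1/2\le\exp(-2(n-\E F)^2/n)$. Thus $\E F\ge n-\sqrt{(n\log2)/2}\ge7n/8$. We also have $\E N(\alpha_t,\omega')\le n/2$. Two more applications of (F1) show that
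\[
B_t=\big\{\omega':\ F(\omega')<3n/4\ \text{ or }\ N(\alpha_t,\omega')>5n/8\big\}
\]
has density at most $2e^{-n/32}$. By (F3), Eq.~\ref{eq:info} and $n\ge150$,
\[
\Prob(\omega\in B_t)\le\frac{n/128+\log2}{n/32-\log2}\le\frac12 .
\]
If $\omega\notin B_t$, the regret in round $t$ is at least $\Delta(3n/4-5n/8)=n\Delta/8$. Summing over $t\le T_0$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove one lower bound for each term. The largest of the three implies the theorem.

\emph{The term $\sqrt{d\Lambda}$.} We use the usual block construction \citep{chu}, centered so that the reports carry no information. Let $\ell=\lfloor\Lambda/d\rfloor\ge d$ and $\Delta=1/(4\sqrt\ell)$. For $\omega\in\{-1,1\}^{d-1}$, set $\bth_\omega=(1,\Delta\omega)$, which has norm at most $2$. For each $i\in[d-1]$, a block of $\ell$ rounds displays the two arms $\pm\mathbf e_{i+1}$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The rewards lie in $\{-1,1\}$, and the exact report is always $1-\Delta^2$. All remaining rounds display only $-\mathbf e_1$, so $\Lambda_T\le\Lambda$.

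By (F2), the laws of the history under two vectors that differ only in $\omega_i$ have KL divergence at most $4\ell\Delta^2/(1-\Delta^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, the agent therefore plays the worse arm with probability at least $1/4$ in each round of each block. The expected regret is at least $(d-1)\ell\Delta/2=(d-1)\sqrt\ell/8=\Omega(\sqrt{d\Lambda})$.

\emph{Common choices for the other two terms.} We may assume $\epsilon>0$. Apply Lemma~\ref{lem:filter} with $m=2$ and $n=\lfloor(d-1)/2\rfloor\ge\max\{150,d/3\}$. Let $\nu_0=1-\mu^2$ and
\[
\nu(j)=\begin{cases}\nu_0&\text{if }|j-n/2|\le\sqrt{n\log T},\\ 1-g(j)^2&\text{otherwise.}\end{cases}
\]
By (F1) we can take $\eta=2T^{-2}$. Since $T\ge301^2$,
\[
T\eta\log\frac{8(n+1)}{\eta}\le\frac2T\log(4T^3)\le\frac n{512}.
\]
So the condition $T_0\kappa\le n/256$ holds whenever
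\begin{equation}\label{eq:cond}
T_0\Delta^2\le(1-\mu^2)/256 .
\end{equation}
When a report is not exact, its error is $|g(j)-\mu|\,|g(j)+\mu|$ with $|g(j)-\mu|\le\Delta\sqrt{n\log T}$. The error is thus at most $\Delta^2n\log T$ if $\mu=0$, and at most $2\Delta\sqrt{n\log T}$ in general.

\emph{The term $\Lambda\sqrt{d\epsilon}$.} Take
\[
\mu=0,\qquad T_0=\lfloor\Lambda\rfloor,\qquad\Delta=\min\Big\{\frac1{16\sqrt\Lambda},\ \sqrt{\frac\epsilon{n\log T}}\Big\}.
\]
Then Eq.~\ref{eq:cond} holds and the reports have error at most $\epsilon$. Since $\Lambda\ge d^2$, we have $n\Delta\le1$ and $|g(j)|\le1/2$. Also $\Lambda_T\le T_0\le\Lambda$. The lemma gives regret $\Omega\big(\min\{d\sqrt\Lambda,\ \Lambda\sqrt{d\epsilon/\log T}\}\big)$.

\emph{The term $T\epsilon\sqrt d$.} Let $\beta=\Lambda/(4T)\le1/4$ and take
\[
\mu=-1+\beta,\qquad T_0=T,\qquad\Delta=\min\Big\{\frac{\sqrt\Lambda}{32T},\ \frac\epsilon{2\sqrt{n\log T}}\Big\}.
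\]
Since $n\le\sqrt\Lambda$, we have $n\Delta\le\beta$. Every $g(j)$ therefore lies in $[-1+\beta/2,\,-1+3\beta/2]$. This gives $\sigma_t^2\le3\beta$ and $\Lambda_T\le\Lambda$. The reports have error at most $\epsilon$, and $T\Delta^2\le\beta/256\le(1-\mu^2)/256$, which is Eq.~\ref{eq:cond}. The lemma gives regret $\Omega\big(\min\{d\sqrt\Lambda,\ T\epsilon\sqrt{d/\log T}\}\big)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}\label{apd:short}
\begin{proof}
Let $n=\lfloor(d-1)^{1/4}\rfloor$, which is at least $150$ for large $d$. Apply Lemma~\ref{lem:filter} with
\[
m=n^3,\qquad\Delta=\frac1n,\qquad\mu=\Delta\Big(\frac nm-\frac12\Big),\qquad\nu(j)=1-g(j)^2 .
\]
The reports are exact, and $g(j)=(j-1/2)/n\in[-1,1]$. Since $g(0)=-g(1)$, the oracle cannot distinguish zero agreements from one. With $\nu_0=\nu(0)=\nu(1)$,
\[
\Prob(\nu(N)\ne\nu_0)\le\Prob(N\ge2)\le\binom n2m^{-2}\le n^{-4}.
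\]
Take $\eta=n^{-4}$. Using $|\mu|\le1/(2n)$ and $8(n+1)\le n^2$,
\[
\kappa\le n^{-4}\log\big(8(n+1)n^4\big)+2n^{-4}\le7n^{-4}\log n .
\]
So the lemma applies with $T_0=T$ whenever $T\le n^5/(1792\log n)$. This holds for $T\le C_3d^{5/4}/\log d$ if $C_3$ is small enough. The resulting lower bound is $Tn\Delta/16=T/16$.

For the last claim, take $T=\lfloor C_3d^{5/4}/\log d\rfloor$. Then $\sqrt{d\Lambda_T}\le\sqrt{dT}=\mathcal O(d^{9/8})$. For fixed $\gamma<5/4$, the quantity $\sqrt{d\Lambda_T}+d^{\,\gamma}$ is smaller than $T$ by a positive power of $d$.
\end{proof}

\end{document}
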